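# How long does it take to form a coalition? Horizons and dwell times in coalitional predictive control with terminal equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with the time that passes before predictive controllers can merge into a coalition. We study the tube-based scheme of Baldivieso-Monasterios and Trodden, whose predictions terminate at the origin, on bounded-degree networks of $M$ subsystems with bounded local data. We assume that the decentralized design succeeds uniformly. If the matrix entries have a fixed common denominator and all coalitions are controllable, then the extra horizon that a coalition needs is at most quadratic in its size. This order is attained, for arbitrarily weak coupling, by a chain of identical subsystems: a state that is feasible for the decentralized controllers with a fixed horizon requires a centralized horizon of at least $\frac43M(M-1)$. If instead the entries of the local and coupling matrices are independent with bounded densities, then with high probability a logarithmic extra horizon suffices for all $2^M-1$ coalitions simultaneously. This order is also attained. The same orders govern the length of the invariant-set design and, for exponentially decaying trajectories and horizons above a stated minimum, the dwell time before a merger.

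## 1. Introduction

Coalitional control allows the controllers of a large-scale system to group together when cooperation is useful and to separate when it is not (Fele et al., 2017). In a constrained system, a new coalition can take over only if its optimal control problem is feasible at the current state. Baldivieso-Monasterios and Trodden (2020), referred to below as BT, developed a coalitional model predictive control (MPC) scheme around this requirement. Two choices keep it tractable for coalitions of high order. The terminal set is the origin, and the constraint margins come from a linear program (LP) that represents an invariant set implicitly (Raković et al., 2007). BT handle changes of partition through a dwell time, which they argue is finite. They also observe that a coalitional controller can be feasible at states where the centralized one is not.

This leaves a quantitative question. How long must a coalition wait, or how much further must it look ahead, before it can take over from its members? Since the scheme is intended for large systems, what matters is the dependence on the number of subsystems.

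Dwell times for switched MPC are usually computed offline for a given plant (Zhang et al., 2016; Hernandez Vicente and Trodden, 2019). Recent clustering schemes precompute tubes and terminal sets for a list of admissible clusters and select among those that are feasible (van Dijk et al., 2026). We know of no scaling law in this literature.

It might appear that merging needs no time at all, since it removes disturbances. Indeed, Corollary 5.1.1 and Proposition 5.2 of the BT preprint assert that the nominal feasibility regions grow under coarsening. However, merging also changes the prediction model, and we show that these two statements do not hold in general.

The question is related to the conditioning of network controllability. Control energy can be exponentially large when actuators are scarce (Pasqualetti et al., 2014), whereas here every subsystem is controllable from its own input. Tsiamis and Pappas (2021) bound the Gramian in terms of the controllability index and an assumed distance to uncontrollability. Results for random models concern, for example, the controllability of dense matrices (O'Rourke and Touri, 2015), the observability radius of networks with random weights (Bianchin et al., 2016), and the invertibility of structured matrices with independent entries (Cook, 2018). They do not provide the estimate needed here, which must hold on an arbitrary graph of bounded degree and for exponentially many subnetworks at once.

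The paper makes three contributions, all for bounded-degree networks with bounded local data. The bounds on time assume that the decentralized design succeeds uniformly.

- In Section 3, we bound the extra prediction horizon, the length of the LP design and the dwell time in terms of one quantity, the steering gain of a coalition. The dwell-time bound applies to exponentially decaying trajectories and to horizons long enough for the steering.
- In Section 4, we show that these times are at most quadratic in the coalition size when the data have a fixed denominator and all coalitions are controllable. A chain of identical seven-state subsystems attains this order. The construction adapts Mignotte's (1982) idea for producing close polynomial roots, which Abrams et al. (2022) used to obtain integer matrices with eigenvalue gaps $2^{-\Omega(n^2)}$. The new feature is that the effect occurs with identical, locally controllable and weakly coupled subsystems.
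- In Section 5, we prove that independent noise of bounded density in the local and coupling matrices makes every coalition controllable in a bounded number of steps, with polynomial conditioning, with high probability. The three times become logarithmic in $M$, and an open set of tree networks shows that this order cannot be improved.

Section 2 states the problem and Section 6 contains examples. The proofs are collected in the Appendix.

*Notation and basic definitions:* $|x|$ is the $\ell_\infty$-norm of a vector, $\|\cdot\|$ the induced matrix norm, and $\mathbb B$ the unit cube of the appropriate dimension. For a finite set, $|\cdot|$ is its cardinality. The Minkowski sum is $\oplus$, the standard basis vectors are $e_1,e_2,\dots$, and $\sigma_{\min}(\Gamma)=\min_{\|v\|_2=1}\|\Gamma^\top v\|_2$. The letter $C$ denotes a positive constant that may change from line to line. It depends only on the constants in the assumptions in force, and never on $M$, the coalition, the horizon or the failure probability.

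## 2. Problem statement and preliminaries

### 2.1. The system and its coalitions

The system $x^+=Ax+Bu$ consists of subsystems $i\in\mathcal M=\{1,\dots,M\}$ with dynamics

$$
x_i^+=A_{ii}x_i+B_iu_i+\sum_{j\in\mathcal M_i}A_{ij}x_j
$$

and constraints $x_i\in\mathbb X_i\subset\mathbb R^{n_i}$, $u_i\in\mathbb U_i\subset\mathbb R^{m_i}$. Here $\mathcal M_i\subseteq\mathcal M\setminus\{i\}$ is the set of neighbours of $i$. The *coupling graph* joins $i$ and $j$ if either is a neighbour of the other. Distances between subsystems are measured in this graph.

**Assumption 1 (Bounded local data).** There are constants $\bar n,d,\bar a\ge1$ and $r\in(0,1]$ such that $1\le n_i,m_i\le\bar n$, the coupling graph has degree at most $d$, and the entries of $A$ and $B$ have modulus at most $\bar a$. Each $\mathbb X_i$ and $\mathbb U_i$ is a convex polytope that contains $r\mathbb B$ and is contained in $\mathbb B$.

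A *coalition* is a non-empty set $c\subseteq\mathcal M$. It has $M_c$ members, $n_c=\sum_{i\in c}n_i$ states, and dynamics

$$
x_c^+=A_{cc}x_c+B_cu_c+w_c,\qquad w_c\in\mathbb W_c\triangleq\bigoplus_{j\notin c}A_{cj}\mathbb X_j, \tag{1}
$$

where $A_{cc}=[A_{ij}]_{i,j\in c}$, $A_{cj}=[A_{ij}]_{i\in c}$ and $B_c=\operatorname{diag}(B_i)_{i\in c}$. Its constraint sets $\mathbb X_c$ and $\mathbb U_c$ are the products of those of its members. Its *nominal model* is (1) with $w_c=0$.

A *partition* $\mathcal C$ divides $\mathcal M$ into coalitions. The *decentralized* partition consists of the singletons, and the *centralized* partition is $\{\mathcal M\}$.

### 2.2. Controller design and feasibility

We recall the ingredients of BT that decide whether a coalition can be formed. A *design of length $h$* for $c$ consists of matrices $K_0,\dots,K_{h-1}$ and *margins* $\eta_c,\theta_c\ge0$ such that

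$$
D_0=I,\qquad D_{l+1}=A_{cc}D_l+B_cK_l,\qquad D_h=0,
$$

$$
\bigoplus_{l<h}D_l\mathbb W_c\subseteq\eta_c\mathbb X_c,\qquad \bigoplus_{l<h}K_l\mathbb W_c\subseteq\theta_c\mathbb U_c .
$$

These are the constraints of the LP in Appendix A of BT. The design *succeeds* if both margins are less than one.

The feasibility region $\bar{\mathcal X}^N_c$ of the MPC problem with horizon $N$ is the set of states that the nominal model can steer to the origin in $N$ steps, with states in $(1-\eta_c)\mathbb X_c$ and inputs in $(1-\theta_c)\mathbb U_c$. We write $\mathcal Z_c^N$ for the same set with zero margins. Both sets are non-decreasing in $N$, and

$$
(1-\max\{\eta_c,\theta_c\})\,\mathcal Z^N_c\subseteq\bar{\mathcal X}_c^N\subseteq\mathcal Z_c^N .
$$

The grand coalition sees no disturbance, so its margins are zero and $\bar{\mathcal X}^N_{\mathcal M}=\mathcal Z^N_{\mathcal M}$.

A partition $\mathcal C$ is *strongly feasible* at $x$ if $x_c\in\bar{\mathcal X}^N_c$ for all $c\in\mathcal C$. This is the condition under which BT switch to $\mathcal C$.

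**Assumption 2 (Weak coupling).** There are constants $\eta\in(0,1)$ and $h_0$ such that every singleton has a design of length $h_0$ with $\eta_i,\theta_i\le\eta$.

We fix these designs, denote their matrices by $D_{i,l}$ and $K_{i,l}$, and set $\eta^+=(1+\eta)/2$.

### 2.3. The time needed to form a coalition

**Definition 1 (Extra horizon, design length and dwell time).**

1. The *extra horizon* $\tau_c$ is the least integer $\tau\ge0$ such that $\prod_{i\in c}\bar{\mathcal X}_i^N\subseteq\mathcal Z_c^{N+\tau}$ for all $N\ge1$.
2. The *design length* $h_c$ is the least length of a design for $c$ with both margins at most $\eta^+$.
3. The *dwell time* of a partition along a trajectory is the first time $k$ at which the partition is strongly feasible at $x(k)$.

For dwell times, every coalition is understood to use margins at most $\eta^+$. Growth of the feasibility regions under coarsening would imply $\tau_{\mathcal M}=0$. Our problem is to determine how large the three quantities can actually be.

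## 3. Bounds for a given coalition

### 3.1. Upper bounds from the steering gain

A coalition can first let its members apply their own tube controllers, and then remove the remaining state exactly. The first phase rests on a small-gain argument that is familiar in decentralized MPC (see Riverso et al., 2014).

**Lemma 3.1 (Decentralized tubes).** *Suppose Assumptions 1 and 2 hold. For each $i\in c$, let $(\bar x_i,\bar u_i)$ be a trajectory of $\bar x_i^+=A_{ii}\bar x_i+B_i\bar u_i$ that remains in $(1-\eta_i)\mathbb X_i\times(1-\theta_i)\mathbb U_i$. Control (1), from $x_c(0)=\bar x_c(0)$, by*

$$
u_i(k)=\bar u_i(k)+\sum_{l<h_0}K_{i,l}\tilde w_i(k-1-l), \tag{2}
$$

*where $\tilde w_i(k)=x_i(k+1)-A_{ii}x_i(k)-B_iu_i(k)$ for $k\ge0$ and $\tilde w_i(k)=0$ for $k<0$. Then:*

*(i) $x_i-\bar x_i\in\eta_i\mathbb X_i$ and $u_i-\bar u_i\in\theta_i\mathbb U_i$ at all times, so the constraints hold.*

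*(ii) If $\bar x_c(k)$ and $w_c(k)$ vanish for $k\ge N$, then $x_c(k)\in\eta^q\mathbb X_c$ for all integers $q\ge0$ and $k\ge N+qh_0$.*

*(iii) If $w_c=0$ and $|\bar x_c(k)|\le\kappa\rho^k$ for all $k$, where $\sqrt\eta\le\rho^{h_0}<1$, then $|x_c(k)|\le C\kappa\rho^k$.*

The cost of the second phase is measured as follows.

**Definition 2 (Steering gain).** The *$\nu$-step steering gain* $g_c(\nu)$ is the minimum of $\sum_{l<\nu}(\|E_l\|+\|F_l\|)$ over all matrices with

$$
E_0=I,\qquad E_{l+1}=A_{cc}E_l+B_cF_l,\qquad E_\nu=0 .
$$

It is infinite if there are no such matrices.

**Theorem 3.1 (From gain to time).** *Suppose Assumptions 1 and 2 hold.*

*(i) For every coalition $c$ and every $\nu\ge1$,*

$$
\max\{\tau_c,h_c\}\le\nu+C\log\big(2g_c(\nu)\big).
$$

*(ii) Suppose each coalition of $\mathcal C$ has steering gain at most $g$ for some number of steps not exceeding $N$. Along any trajectory with $|x(k)|\le\kappa\rho^k$, $\rho\in(0,1)$, the partition $\mathcal C$ is strongly feasible for all*

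$$
k\ge\frac{\log(C\kappa g)}{\log(1/\rho)} .
$$

**Remark 1.** Part (ii) takes the decay of the current closed loop as given. Lemma 3.1(iii) supplies it, with constants independent of $M$, for the decentralized controller (2) whenever the nominal trajectories decay uniformly. A feasible plan of fixed length followed by zeros is one such trajectory. We do not claim size-independent decay for other controllers, including the three-term law of BT. The lower bounds below hold for every controller that respects the state constraints.

Let $\Gamma_c(\nu)=[B_c,\ A_{cc}B_c,\ \dots,\ A_{cc}^{\nu-1}B_c]$ and $\Lambda=(d+1)\bar n\bar a\ge2$. The constant $\Lambda$ bounds the absolute row and column sums of $A_{cc}$ and $B_c$.

**Lemma 3.2 (Gain from a right inverse).** *Under Assumption 1, if $\Gamma_c(\nu)$ has a right inverse of norm at most $R\ge1$, then $g_c(\nu)\le2\nu^2\Lambda^{2\nu}R$.*

### 3.2. Lower bounds from nearly uncontrollable modes

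**Lemma 3.3 (Obstruction).** *Let $\varphi$ be a linear functional, $\lambda\in[\frac12,1)$ and $\omega>0$. Suppose that*

$$
|\varphi(A_{cc}x+B_cu)-\lambda\varphi(x)|\le\omega\quad\text{for all }x\in\mathbb X_c\text{ and all }u .
$$

*If a trajectory of the nominal model remains in $\mathbb X_c$ and has $x(T)=0$, then*

$$
2^T\ge(1-\lambda)\,|\varphi(x(0))|/\omega .
$$

The lemma applies to each quantity in Definition 1:

- A state in $\mathcal Z_c^T$ starts such a trajectory.
- A successful design of length $T$ provides the trajectory $x(l)=D_lw$ for every $w\in\mathbb W_c$.
- For $c=\mathcal M$, a dwell time $k$ spent within the state constraints, followed by a feasible plan of length $N$, provides one with $T=k+N$.

The next lemma verifies weak coupling in our examples.

**Lemma 3.4 (A test for weak coupling).** *Suppose that $\mathbb X_i=\mathbb B$, $\mathbb U_i=\mathbb B$, $\|A_{ii}\|\le\rho_0<1$, $\mathbb W_i\subseteq\omega_0\mathbb B$ and $g_{\{i\}}(\bar n)\le g_0$ for all $i$. Let $\omega_0/(1-\rho_0)<\eta<1$. Then there is an $N_0$, depending only on these constants, such that Assumption 2 holds with $h_0=N_0$, and even with $\eta_i+\theta_i\le\eta$. For any margins at most $\eta$, we have $(1-\eta)\mathbb B\subseteq\bar{\mathcal X}_i^{N_0}$.*

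**Example 1 (Weak coupling alone gives no bound).** Take two subsystems with states $(a_i,p_i)$, unit-cube constraints, and

$$
a_i^+=\tfrac12a_i+u_i,\qquad p_i^+=\tfrac12p_i+(\tfrac1{10}-\zeta)a_i+\tfrac1{10}a_{3-i},\qquad 0<\zeta\le\tfrac1{20}.
$$

All coalitions are controllable. Lemma 3.4 applies with $\eta=\frac12$ and $N_0$ independent of $\zeta$. The functional $\varphi=p_1-p_2$ satisfies Lemma 3.3 with $\lambda=\frac12$ and $\omega=2\zeta$. Starting from the state whose only non-zero entry is $p_1=\frac14$, we obtain

$$
\tau_{\mathcal M}\ge\log_2(1/\zeta)-4-N_0 .
$$

Thus coarsening can destroy strong feasibility. Moreover, any bound in terms of size must limit how finely the data can be tuned. The next two sections consider two natural ways of doing so.

## 4. Networks with fixed-precision data

### 4.1. A quadratic upper bound

**Assumption 3 (Fixed precision and controllability).** There is a constant integer $Q\ge1$ such that $QA$ and $QB$ have integer entries. Every pair $(A_{cc},B_c)$ is controllable.

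The first condition covers networks assembled from a finite catalogue of rational components. The second is Assumption 3 of BT. Let $\nu_c\le\bar nM_c$ be the controllability index of $(A_{cc},B_c)$.

**Theorem 4.1 (Quadratic time suffices).** *Suppose Assumptions 1–3 hold. Then, for every coalition $c$,*

$$
\max\{\tau_c,h_c\}\le C\nu_cM_c\le C\bar nM_c^2 .
$$

*If the coalitions of $\mathcal C$ have at most $m$ members and $N\ge\max_{c\in\mathcal C}\nu_c$, then along any trajectory with $|x(k)|\le\kappa\rho^k$, $\rho\in(0,1)$, the partition is strongly feasible for all $k\ge(Cm^2+\log\kappa)/\log(1/\rho)$.*

### 4.2. A chain that attains the bound

Let $S$ be the $M\times M$ shift matrix, with $(Sv)_1=0$ and $(Sv)_i=v_{i-1}$, and let $L=I+2S$. For vectors $a,b,\xi^1,\dots,\xi^5,u\in\mathbb R^M$, consider

$$
\begin{aligned}
a^+&=\tfrac12a+u,\\
b^+&=\tfrac12b+\varepsilon a+\varepsilon S^\top b,\\
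(\xi^1)^+&=\tfrac12\xi^1+\varepsilon L\xi^3+\varepsilon^2(b+Sa),\\
(\xi^2)^+&=\tfrac12\xi^2+\varepsilon\xi^1-\varepsilon^2Sb,\\
(\xi^3)^+&=\tfrac12\xi^3+\varepsilon L^\top\xi^2,\\
(\xi^4)^+&=\tfrac12\xi^4+\varepsilon S\xi^5+\varepsilon^2(b+Sa),\\
(\xi^5)^+&=\tfrac12\xi^5+\varepsilon\xi^4-\varepsilon^2Sb .
\end{aligned}\tag{3}
$$

Subsystem $i$ has state $(a_i,b_i,\xi_i^1,\dots,\xi_i^5)$, input $u_i$ and unit-cube constraints. The subsystems are identical, and each is coupled only to those adjacent to it. Let $x^*$ be the state whose only non-zero entry is $\xi^1_1=\frac14$.

**Theorem 4.2 (Quadratic time can be necessary).** *Fix a rational $\varepsilon\in(0,\frac1{10}]$. The chains (3) satisfy Assumptions 1–3 with $\eta=6\varepsilon$ and constants independent of $M$. There is an $N_0=N_0(\varepsilon)$ such that, for all $M\ge2$:*

*(i) With any horizon $N\ge N_0$, the decentralized partition is strongly feasible at every state with $|x|\le1-6\varepsilon$, including $x^*$.*

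*(ii) $x^*\in\bar{\mathcal X}^T_{\mathcal M}$ requires $T\ge\frac43M(M-1)$. Hence $\tau_{\mathcal M}\ge\frac43M(M-1)-N_0$.*

*(iii) Along any trajectory from $x^*$ that satisfies the state constraints, the dwell time of the centralized partition with horizon $N$ is at least $\frac43M(M-1)-N$.*

*(iv) Every successful design for $c=\{2,\dots,M\}$ has length at least $\frac43M_c(M_c-1)-1$.*

The mechanism has three parts. First, after a change of coordinates, the inputs reach the last five channels only at the first subsystem of the coalition. Everywhere else, their effect is cancelled through a neighbour. Second, channels 1–3 contain an eigenvalue exponentially close to $\frac12$. Third, channels 4–5 form a Jordan block of order $2M$ at $\frac12$. Separating that eigenvalue from the block with a single signal raises an exponentially small number to the power $2M$.

**Remark 2.** The chain has $7M$ states, so $7M$ steps suffice to reach the origin without constraints. For $M=100$ this is 700 steps, whereas Theorem 4.2 requires at least 13,200. This holds however small the coupling parameter $\varepsilon$ is.

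## 5. Networks with random data

The chain (3) relies on exact cancellations. In the spirit of smoothed analysis (Spielman and Teng, 2004), we now ask how much of the effect survives independent parameter variations.

**Assumption 4 (Random data).** The neighbour sets $\mathcal M_i$ are fixed. All entries of the blocks $A_{ii}$, $B_i$ and $A_{ij}$, $j\in\mathcal M_i$, are independent random variables with densities bounded by a constant $f$. Assumption 1 holds for every realization.

The means are arbitrary. For example, each entry may be a nominal value plus uniform noise of any fixed amplitude. The coupling may be directed, and no new links are created.

### 5.1. Simultaneous controllability of all coalitions

**Theorem 5.1 (Polynomial conditioning).** *Suppose Assumption 4 holds, and let $\delta\in(0,\frac12]$. With probability at least $1-\delta$,*

$$
\sigma_{\min}\big(\Gamma_c(2\bar n)\big)\ge(\delta/M)^C\qquad\text{for all coalitions }c\subseteq\mathcal M .
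$$

*The constant $C$ depends only on $\bar n$, $d$, $\bar a$ and $f$.*

Weak coupling is not needed here. The theorem says that, in every coalition's nominal model, every state of unit norm can be reached in $2\bar n$ steps with energy polynomial in $M/\delta$.

A polynomial tail bound for each coalition, followed by a union bound over coalitions, would give only an exponential estimate. The proof instead studies a vector $v$ for which $\Gamma_c^\top v$ is small. It shows that the connected region on which $v$ exceeds a threshold must double in size each time the threshold is lowered by a suitable factor. There is room for only $\log_2M$ doublings. The exceptional events depend only on the part of $c$ near that region, so all coalitions can be treated together.

**Corollary 5.1.1 (Logarithmic time suffices).** *Suppose Assumption 4 holds, fix $\eta$ and $h_0$, and let $\delta\in(0,\frac12]$. Outside an event of probability at most $\delta$, every realization that satisfies Assumption 2 has*

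$$
\max\{\tau_c,h_c\}\le C\log(M/\delta)\qquad\text{for all coalitions }c .
$$

*For these realizations, if $N\ge2\bar n$ and $|x(k)|\le\kappa\rho^k$ with $\rho\in(0,1)$, then every partition is strongly feasible for all $k\ge(C\log(M/\delta)+\log\kappa)/\log(1/\rho)$.*

### 5.2. A lower bound that survives perturbation

Consider a complete binary tree of depth $D\ge1$, so that $M=2^{D+1}-1$. The only neighbour of a non-root subsystem is its parent, and the root has none. All constraints are unit cubes. If $j$ and $j'$ are the left and right children of $i$, the nominal blocks are

$$
A_{ii}=\begin{bmatrix}\frac12&0\\[2pt]\frac1{40}&\frac12\end{bmatrix},\quad
B_i=\begin{bmatrix}1\\0\end{bmatrix},\quad
A_{ji}=\begin{bmatrix}0&0\\\frac1{10}&0\end{bmatrix},\quad
A_{j'i}=\begin{bmatrix}0&0\\0&\frac1{10}\end{bmatrix}. \tag{4}
$$

Let $x^\circ$ be the state equal to $(0,\frac14)$ at the root and zero elsewhere.

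**Theorem 5.2 (Logarithmic time can be necessary).** *Change each entry of each block in (4) by at most $10^{-3}$, in any way. Then Assumptions 1 and 2 hold with $\eta=\frac14$ and absolute constants. There is an absolute constant $N_0$ such that:*

*(i) The decentralized partition is strongly feasible at $x^\circ$ for all $N\ge N_0$, and $\tau_{\mathcal M}\ge\log_2M-N_0$.*

*(ii) Along any trajectory from $x^\circ$ that satisfies the state constraints, the dwell time of the centralized partition with horizon $N$ is at least $\log_2M-N$.*

*(iii) Every successful design for the left subtree of the root has length at least $\log_2M-1$.*

Independent perturbations, uniform on $[-10^{-3},10^{-3}]$, satisfy Assumption 4. The dependence on $M$ in Corollary 5.1.1 is therefore optimal.

## 6. Illustrative examples

### 6.1. A cascade of identical subsystems

Consider $M$ subsystems with the nominal blocks (4), each being the left child of the previous one:

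$$
a_i^+=\tfrac12a_i+u_i,\qquad p_i^+=\tfrac12p_i+\tfrac1{40}a_i+\tfrac1{10}a_{i-1},\qquad a_0\equiv0 .
$$

Assumption 2 holds as for the tree. Every coalition has controllability index two, so Theorem 4.1 gives $\tau_{\mathcal M}\le CM$. The functional $\varphi=\sum_i(-\frac14)^{i-1}p_i$ satisfies

$$
\varphi^+=\tfrac12\varphi+\tfrac1{40}\left(-\tfrac14\right)^{M-1}a_M .
$$

Lemma 3.3, applied at $x^\circ$, gives $\tau_{\mathcal M}\ge2M-N_0$. Hence the bound $C\nu_cM_c$ also has the right order when the index is bounded.

### 6.2. The cascade after perturbation

Now perturb the blocks of the cascade by at most $10^{-3}$ in each entry. Let $\psi_i$ be the vector orthogonal to $B_i$ with second entry one. The estimates in Appendix A.7 give

$$
|\psi_i^\top A_{ii}B_i|\le0.03,\qquad|\psi_{i+1}^\top A_{i+1,i}B_i|\ge0.09 .
$$

Put $v_i=y_i\psi_i$ with $y_1=1$, and choose the scalars $y_2,\dots,y_M$ in turn so that the first $M-1$ entries of $v^\top AB$ vanish. Then $v^\top B=0$ and $|y_M|\le3^{1-M}$, so

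$$
\sigma_{\min}\big(\Gamma_{\mathcal M}(2)\big)\le3^{-M}
$$

for every such perturbation. In contrast, for independent uniform perturbations, $\Gamma_{\mathcal M}(4)$ is polynomially conditioned with high probability. Thus $2\bar n$ cannot be replaced by $\bar n$ in Theorem 5.1, even though $\bar n$ steps give full rank here.

### 6.3. Coupling through the input channel

Suppose $A_{ij}=B_iP_{ij}$ for $j\ne i$, with $\|P_{ij}\|$ and $g_{\{i\}}(\bar n)$ uniformly bounded. A coalition can then cancel its internal coupling and steer each member separately. Its steering gain is bounded, and under Assumptions 1 and 2 so are $\tau_c$ and $h_c$. The continuous-time mass–spring–damper model used by BT has this matched structure.

## 7. Conclusions

We determined the order of the time needed to form a coalition when predictions and invariant-set designs must terminate at the origin. For uniformly weakly coupled networks with bounded degree and bounded local data, the worst case is quadratic in the coalition size if the data have fixed precision and all coalitions are controllable. With independent random data of bounded density it is, with high probability, logarithmic in the network size for all coalitions at once. Both orders are attained, so the possible advantage of a fine partition over the centralized one grows with the size of the system.

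The lower bounds concern exact termination and do not apply to every choice of terminal set. They measure the price of the simple terminal conditions that make online redesign convenient.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

The recursion for $D_{i,l}$, together with $D_{i,h_0}=0$, gives by induction

$$
x_i(k)-\bar x_i(k)=\sum_{l<h_0}D_{i,l}\tilde w_i(k-1-l). \tag{A.1}
$$

Moreover, $\tilde w_i(k)=\sum_{j\in c\setminus\{i\}}A_{ij}x_j(k)+[w_c(k)]_i$. This belongs to $\mathbb W_i$ whenever $x_c(k)\in\mathbb X_c$. Part (i) now follows by induction on $k$ from (2), (A.1) and the design inclusions.

Let $s(k)$ be the least $s\ge0$ with $x_c(k)\in s\mathbb X_c$, and put $s(k)=0$ for $k<0$. Then $|x_c(k)|\le s(k)\le1$. If $w_c$ vanishes at the $h_0$ times preceding $k$, then (A.1) yields

$$
s(k)\le|\bar x_c(k)|/r+\eta\max_{1\le l\le h_0}s(k-l).
$$

Induction on $q$ gives (ii). For (iii), note that $\eta\rho^{-h_0}\le\sqrt\eta$. Induction on $k$ then gives $s(k)\le\kappa\rho^k/\big(r(1-\sqrt\eta)\big)$. ∎

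### A.2. Proof of Theorem 3.1

For (i), we may assume that $g=g_c(\nu)$ is finite. Note that $g\ge1$, and let $E_l,F_l$ attain it. Let $q$ be the least integer with

$$
g\eta^q\le r(1-\eta)/2,
$$

and set $T=qh_0$. Then $T\le C\log(2g)$.

Take $x_c(0)\in\prod_{i\in c}\bar{\mathcal X}_i^N$. Extend the members' feasible plans by zeros and apply (2) with $w_c=0$. By Lemma 3.1 the constraints hold, and $x'=x_c(N+T)$ satisfies $|x'|\le\eta^q$. Next apply the inputs $F_lx'$ for $l<\nu$. These inputs and the resulting states $E_lx'$ have norm at most $g\eta^q\le r$, and the final state is zero. Hence $\tau_c\le T+\nu$.

To construct a design, apply (2) with $\bar x_c=0$ and $\bar u_c=0$. The closed loop is linear and time-invariant, so

$$
x_c(k)=\sum_{l<k}\hat D_lw_c(k-1-l),\qquad u_c(k)=\sum_{l<k}\hat K_lw_c(k-1-l),
$$

with $\hat D_0=I$ and $\hat D_{l+1}=A_{cc}\hat D_l+B_c\hat K_l$. Lemma 3.1(i), applied to arbitrary disturbance sequences, gives

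$$
\bigoplus_{l<T}\hat D_l\mathbb W_c\subseteq\eta\mathbb X_c,\qquad\bigoplus_{l<T}\hat K_l\mathbb W_c\subseteq\eta\mathbb U_c .
$$

Lemma 3.1(ii), applied with $N=1$ to a single disturbance at time zero, gives $\hat D_T\mathbb W_c\subseteq\eta^q\mathbb B$.

Set $K_l=\hat K_l$ for $l<T$ and $K_{T+l}=F_l\hat D_T$ for $l<\nu$. Then $D_{T+l}=E_l\hat D_T$, so $D_{T+\nu}=0$. In each Minkowski sum, the last $\nu$ terms together lie in $g\eta^q\mathbb B\subseteq\frac{1-\eta}2\,r\mathbb B$. Both margins are therefore at most $\eta^+$, and $h_c\le T+\nu$.

For (ii), suppose $|x_c|\le(1-\eta^+)r/g$. The inputs $F_lx_c$, padded with zeros to length $N$, show that $x_c\in\bar{\mathcal X}_c^N$. It remains to solve $\kappa\rho^k\le(1-\eta^+)r/g$ for $k$. ∎

### A.3. Proofs of Lemmas 3.2–3.4

For Lemma 3.2, apply the right inverse to $-A_{cc}^\nu$ and take the resulting block rows as $F_{\nu-1},\dots,F_0$. Then $E_\nu=0$ and $\|F_l\|\le R\Lambda^\nu$. For $l<\nu$,

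$$
\|E_l\|\le\Lambda^l+l\Lambda^lR\Lambda^\nu\le\nu R\Lambda^{2\nu}.
$$

Summing over $l$ gives the claim.

For Lemma 3.3, iterate the hypothesis and use $\varphi(x(T))=0$ to obtain

$$
2^{-T}|\varphi(x(0))|\le\lambda^T|\varphi(x(0))|\le\omega/(1-\lambda).
$$

For Lemma 3.4, choose $T$ with $2g_0\rho_0^T\le\eta-\omega_0/(1-\rho_0)$, and put $N_0=T+\bar n$. Set $K_l=0$ for $l<T$ and $K_{T+l}=F_lA_{ii}^T$ for $l<\bar n$, where $A_{ii}^T$ is the $T$th power and the $F_l$ attain $g_{\{i\}}(\bar n)$. Since $\omega_0<1$, this design has

$$
\eta_i\le\frac{\omega_0}{1-\rho_0}+g_0\rho_0^T,\qquad\theta_i\le g_0\rho_0^T .
$$

Thus $\eta_i+\theta_i\le\eta$. All the matrices $D_l$ and $K_l$ have norm at most one. Hence, for $|x|\le1-\eta$, the states $D_lx$ and inputs $K_lx$ satisfy the tightened constraints and reach zero in $N_0$ steps. ∎

### A.4. Proof of Theorem 4.1

Write $\nu=\nu_c$, and let $G$ be a non-singular $n_c\times n_c$ submatrix of $\Gamma_c(\nu)$. The matrix $Q^\nu G$ has integer entries, so $|\det G|\ge Q^{-\nu n_c}$. Its columns satisfy $\|Ge_j\|_1\le\Lambda^\nu$, so Hadamard's inequality bounds every cofactor of $G$ by $\Lambda^{\nu n_c}$. Therefore

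$$
\|G^{-1}\|\le n_c(Q\Lambda)^{\nu n_c}.
$$

Padding $G^{-1}$ with zero rows gives a right inverse of $\Gamma_c(\nu)$. Lemma 3.2 yields $\log(2g_c(\nu))\le C\nu M_c$, and Theorem 3.1 gives both claims. ∎

### A.5. Proof of Theorem 4.2

*Change of coordinates.* Consider a chain (3) of any length $m\ge1$. Put

$$
z^1=\xi^1-\varepsilon Sb,\qquad z^4=\xi^4-\varepsilon Sb,\qquad z^j=\xi^j\quad(j=2,3,5).
$$

We have $\varepsilon Sb^+=\frac12\varepsilon Sb+\varepsilon^2Sa+\varepsilon^2SS^\top b$ and $I-SS^\top=e_1e_1^\top$. Substituting in (3) gives

$$
z^+=(\tfrac12I+\varepsilon H)z+\varepsilon^2b_1\chi, \tag{A.2}
$$

where $\chi=(e_1,0,0,e_1,0)$ and

$$
Hz=(Lz^3,\ z^1,\ L^\top z^2,\ Sz^5,\ z^4),\qquad H^\top y=(y^2,\ Ly^3,\ L^\top y^1,\ y^5,\ S^\top y^4).
$$

The matrix $H$ is block diagonal. Its block on channels 1–3 is invertible, and its block on channels 4–5 is nilpotent. The matrix $LL^\top$ is tridiagonal with off-diagonal entries equal to $2$, so each of its eigenvectors has a non-zero first entry.

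*Controllability.* We apply the Hautus test in the coordinates $(a,b,z)$. Suppose $(v_a,v_b,y)$ is a complex left eigenvector that annihilates the input matrix. Then $v_a=0$. The columns belonging to $a$ give $v_b=0$, and those belonging to $b$ then give

$$
y^\top\chi=y^1_1+y^4_1=0 .
$$

The remaining columns give $H^\top y=\mu y$ for some $\mu$.

If $\mu=0$, then $y^1=y^2=y^3=y^5=0$ and $y^4$ is a multiple of $e_1$. The displayed condition forces $y=0$.

If $\mu\ne0$, then $y^4=y^5=0$ and $LL^\top y^1=\mu^3y^1$, with $y_1^1=0$. Hence $y^1=0$, and again $y=0$.

Thus chains of every length are controllable. The nominal model of any coalition is a direct sum of such chains, one for each maximal run of consecutive indices, with separate inputs. Since $\varepsilon$ is rational, Assumption 3 holds.

*Weak coupling.* Assumption 1 is immediate. From the row sums in (3),

$$
\|A_{ii}\|=\tfrac12+\varepsilon+\varepsilon^2\le0.61,\qquad\mathbb W_i\subseteq(2\varepsilon+\varepsilon^2)\mathbb B\subseteq2.1\varepsilon\,\mathbb B .
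$$

The singleton steering gain is finite and independent of $i$ and $M$. Since $2.1/0.39<6$, Lemma 3.4 gives Assumption 2 with $\eta=6\varepsilon$, and also part (i).

*The nearly uncontrollable mode.* Let $\mu>0$ be such that $\mu^3$ is the smallest eigenvalue of $LL^\top$. The $(m,1)$ entry of $L^{-1}$ is $(-2)^{m-1}$, so

$$
\mu^3=\|L^{-1}\|_2^{-2}\le4^{-(m-1)},\qquad\mu^{-2m}\ge2^{4m(m-1)/3}. \tag{A.3}
$$

Let $y^1$ be a corresponding eigenvector, normalized by $y_1^1=1$. Define

$$
y^2=\mu y^1,\qquad y^3=\mu^{-1}L^\top y^1,\qquad y^4_i=-\mu^{2i-2},\qquad y^5=\mu y^4 .
$$

Then $y^\top\chi=0$ and

$$
H^\top y=\mu y+\mu^{2m}(0,0,0,0,e_m).
$$

By (A.2), the functional $\varphi=y^\top z$ satisfies

$$
\varphi^+=(\tfrac12+\varepsilon\mu)\varphi+\varepsilon\mu^{2m}\xi^5_m
$$

for every input. Lemma 3.3 applies with $\lambda=\frac12+\varepsilon\mu\le0.6$ and $\omega=\varepsilon\mu^{2m}$. Any trajectory that satisfies the state constraints and reaches zero at time $T$ therefore has

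$$
2^T\ge0.4\,\varepsilon^{-1}\mu^{-2m}\,|\varphi(x(0))| . \tag{A.4}
$$

Take $m=M$ and $x(0)=x^*$. Since $\varphi(x^*)=\frac14$ and $\varepsilon\le\frac1{10}$, (A.3) and (A.4) give $T\ge\frac43M(M-1)$. This proves (ii) and (iii).

For (iv), take $m=M-1$. The state of subsystem 1 whose only non-zero entry is $\xi^3_1=1$ produces a disturbance $w\in\mathbb W_c$. The only non-zero entry of $w$ is $2\varepsilon$, in channel $\xi^1$ of the first member of $c$. Thus $\varphi(w)=2\varepsilon$. For a successful design of length $h$, (A.4) gives $2^h\ge0.8\,\mu^{-2m}$, and (iv) follows from (A.3). ∎

### A.6. Proofs of Theorem 5.1 and Corollary 5.1.1

We begin with an elementary anti-concentration estimate.

**Lemma A.1.** *Let $P$ be a non-zero polynomial with integer coefficients in $p$ independent real random variables, each with density at most $f$. If $P$ has degree at most $D_*\ge1$ in each variable and $s=1/(2D_*)$, then $\mathbb E|P|^{-s}\le(1+4f)^p$.*

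*Proof.* For one such variable $X$, any $\zeta\in\mathbb C$ and $0\le t\le\frac12$,

$$
\mathbb E|X-\zeta|^{-t}\le1+f\int_{-1}^1|x|^{-1/2}dx=1+4f .
$$

Factor a monic polynomial of degree at most $D_*$ into linear terms and apply Hölder's inequality. Its absolute moment of order $-s$ is then at most $1+4f$.

Now regard $P$ as a polynomial in its last variable, with leading coefficient $P_0$. The polynomial $P_0$ is non-zero almost surely. Conditioning on the other variables gives $\mathbb E|P|^{-s}\le(1+4f)\,\mathbb E|P_0|^{-s}$. After $p$ such steps, the remaining coefficient is a non-zero integer. ∎

Set $\nu=2\bar n$, $\Lambda_1=\Lambda^\nu$, $\Delta=(d+1)^\nu$ and $\gamma=1/(2d^2+2)$. At most $\Delta$ subsystems lie within distance $\nu$ of a given one.

Let $\beta_j$ be the first column of $B_j$. For $j\in c$ and $0\le k<\nu$, let $\Gamma_{j,k}$ be the column of $\Gamma_c(\nu)$ obtained by placing $\beta_j$ in block $j$ and multiplying by $A_{cc}^k$. Call a member $i$ of $c$ *driven* if $\mathcal M_i\cap c\ne\emptyset$. Expanding the matrix power shows the following.

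- **(P1)** $\|\Gamma_{j,k}\|_1\le\Lambda_1$.
- **(P2)** $\Gamma_{j,k}$ is supported on $j$ and on driven members within distance $k$ of $j$.
- **(P3)** Its entries are integer polynomials of degree at most $\nu$ in the entries of $\beta_j$ and of blocks of $A$ indexed within distance $k$ of $j$. These polynomials depend on $c$ only through its members within that distance.

*Step 1: configurations.* Call a set of subsystems a *cluster* if it is connected when subsystems at distance at most $\nu$ are declared adjacent. A *configuration of size $\sigma$* consists of:

- a coalition $c$;
- a cluster $\mathcal S$ of $\sigma\ge1$ driven members of $c$;
- a set $\mathcal I\subseteq\mathcal S$ with $|\mathcal I|\ge\gamma\sigma$;
- an injective map $\pi:\mathcal I\to c\setminus\mathcal I$ with $\pi(i)\in\mathcal M_i$.

Put $\mathcal S^+=\mathcal S\cup\pi(\mathcal I)$ and $q=\sum_{j\in\mathcal S^+}n_j\le2\bar n\sigma$. Select the following $q$ pairs:

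$$
\begin{aligned}
&(j,k) &&\text{with } j\in\mathcal S^+\setminus\mathcal I,\quad 0\le k<n_j,\\
&(\pi(i),k) &&\text{with } i\in\mathcal I,\quad n_{\pi(i)}\le k<n_{\pi(i)}+n_i .
\end{aligned}
$$

Let $G$ be the $q\times q$ matrix whose rows are the selected vectors $\Gamma_{j,k}^\top$, restricted to the coordinates of $\mathcal S^+$. The matrix $G$ does not involve the vectors $\beta_i$, $i\in\mathcal I$. In effect, each $\pi(i)$ uses its spare steps to control $i$.

The polynomial $\det G$ is not identically zero. To see this, we specialize the variables as in structural controllability (Lin, 1974). Set every $\beta_j=e_1$, and let every $A_{jj}$ be the shift $e_1\mapsto e_2\mapsto\dots\mapsto e_{n_j}\mapsto0$. Set $A_{i,\pi(i)}=e_1e_{n_{\pi(i)}}^\top$ for $i\in\mathcal I$, and set all other couplings to zero. Then $G$ is a permutation matrix.

By (P3), $\det G$ involves at most $C\sigma$ variables. Each occurs in at most $\nu\Delta$ rows, so its degree in $\det G$ is at most $D_*=\nu^2\Delta$. With $s=1/(2D_*)$, Lemma A.1 gives

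$$
\mathbb E|\det G|^{-s}\le C^\sigma . \tag{A.5}
$$

*Step 2: a single configuration is rarely bad.* For $\Theta\ge1$, call the configuration *$\Theta$-bad* if there is a vector $y=(y_j)_{j\in\mathcal S^+}\in\mathbb R^q$ such that

$$
|Gy|\le2\Lambda_1,\qquad\text{and}\qquad|y_i|\ge\Theta,\quad|\beta_i^\top y_i|\le1\quad\text{for all }i\in\mathcal I . \tag{A.6}
$$

We combine a net with small-ball estimates, as is usual for singular values (Rudelson and Vershynin, 2009). Here the determinant controls the size of the net.

Condition on all variables except the $\beta_i$, $i\in\mathcal I$. This fixes $G$, which is almost surely non-singular. Let $\mathcal Y$ be the set of points of $\mathbb Z^q$ whose centred cube of side one lies in $\{y:|Gy|\le3\Lambda_1\}$. Comparing volumes gives

$$
|\mathcal Y|\le(6\Lambda_1)^q/|\det G| .
$$

Suppose $y$ satisfies (A.6), and round it to a nearest integer vector $y'$. By (P1), $\|G\|\le\Lambda_1$, so $y'\in\mathcal Y$. For each $i\in\mathcal I$,

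$$
|y'_i|\ge\Theta/2,\qquad|\beta_i^\top y_i'|\le1+\Lambda_1/2\le\Lambda_1 .
$$

For a fixed $y'$ with $|y'_i|\ge\Theta/2$, the variable $\beta_i^\top y_i'$ has density at most $2f/\Theta$. It therefore lies in $[-\Lambda_1,\Lambda_1]$ with probability at most $4f\Lambda_1/\Theta$. These events are independent over $i\in\mathcal I$. Summing over $\mathcal Y$, the conditional probability of being $\Theta$-bad is at most

$$
\min\big\{1,\ C^\sigma\Theta^{-\gamma\sigma}/|\det G|\big\}.
$$

Use $\min\{1,t\}\le t^s$ and (A.5) to obtain

$$
\mathbb P(\text{the configuration is }\Theta\text{-bad})\le C^\sigma\Theta^{-s\gamma\sigma}. \tag{A.7}
$$

*Step 3: all configurations.* Every cluster of size $\sigma$ is traced by a walk of $2(\sigma-1)$ steps around a spanning tree. There are thus at most $M\Delta^{2\sigma}$ such clusters. For each, there are at most $(d+1)^\sigma$ choices of $\mathcal I$ and $\pi$.

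By (P3), the event (A.6) depends on $c$ only through its members within distance $\nu$ of $\mathcal S$. This leaves at most $2^{\Delta\sigma}$ possibilities. By (A.7), there is a constant $C_1\ge1$ such that

$$
\mathbb P(\text{some configuration of size }\sigma\text{ is }\Theta\text{-bad})\le MC_1^\sigma\Theta^{-s\gamma\sigma}.
$$

Define the thresholds

$$
\Theta_\sigma=\Theta_*\,(2M/\delta)^{1/(s\gamma\sigma)},\qquad\Theta_*=(2C_1)^{1/(s\gamma)} .
$$

They exceed one and decrease with $\sigma$. With $\Theta=\Theta_\sigma$, the preceding bound equals $2^{-\sigma}\delta/2$. Hence, with probability at least $1-\delta/2$, no configuration of any size $\sigma$ is $\Theta_\sigma$-bad. We work on this event from now on.

*Step 4: level sets double.* Fix any coalition $c$, any $v$ with $|\Gamma_c(\nu)^\top v|\le1$, and any driven member $i_0$ with $|v_{i_0}|\ge1$. For $0<t\le|v_{i_0}|$, let $\mathcal S(t)$ be the maximal cluster containing $i_0$ within

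$$
\{i\in c:\ i\text{ is driven and }|v_i|\ge t\}.
$$

Write $\sigma_0=|\mathcal S(t)|$ and $t'=t/\Theta_{\sigma_0}$. We claim that

$$
t'\ge1\quad\Longrightarrow\quad|\mathcal S(t')|>2\sigma_0 . \tag{A.8}
$$

Suppose instead that $t'\ge1$ and that $\mathcal S=\mathcal S(t')$ has size $\sigma\in[\sigma_0,2\sigma_0]$. Greedily choose $\mathcal I\subseteq\mathcal S(t)$ with pairwise distances at least three. A ball of radius two has at most $d^2+1$ points, so

$$
|\mathcal I|\ge\sigma_0/(d^2+1)\ge\gamma\sigma .
$$

Choose any $\pi(i)\in\mathcal M_i\cap c$ for $i\in\mathcal I$. The separation makes $\pi$ injective, with values outside $\mathcal I$. This defines a configuration of size $\sigma$.

Let $y$ be the restriction of $v/t'$ to $\mathcal S^+$. By (P2), any subsystem outside $\mathcal S^+$ in the support of a selected column is driven and within distance $\nu$ of $\mathcal S$. By maximality of $\mathcal S$, its block of $v$ has norm less than $t'$. Hence (P1) gives

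$$
|Gy|\le(1+\Lambda_1t')/t'\le2\Lambda_1 .
$$

For $i\in\mathcal I$ we also have

$$
|y_i|\ge t/t'=\Theta_{\sigma_0}\ge\Theta_\sigma,\qquad|\beta_i^\top y_i|=|\Gamma_{i,0}^\top v|/t'\le1 .
$$

The configuration is therefore $\Theta_\sigma$-bad, a contradiction. This proves (A.8).

Now put $t_0=|v_{i_0}|$ and $t_{l+1}=t_l/\Theta_{|\mathcal S(t_l)|}$. As long as $t_l\ge1$, (A.8) gives $|\mathcal S(t_l)|\ge2^l$, and so $l\le\log_2M$. Stopping at the first term below one, we obtain

$$
|v_{i_0}|\le\prod_{l=0}^{\lfloor\log_2M\rfloor}\Theta_{2^l}\le\Theta_*^{\,1+\log_2M}(2M/\delta)^{2/(s\gamma)}\le(M/\delta)^C. \tag{A.9}
$$

This bound holds trivially if $|v_{i_0}|<1$, so it holds for all driven members.

*Step 5: members that are not driven.* Let $G_i=[\beta_i,\ A_{ii}\beta_i,\ \dots,\ A_{ii}^{n_i-1}\beta_i]$. Its determinant is a non-zero integer polynomial, by the specialization in Step 1. Lemma A.1 and Markov's inequality give $\mathbb P(|\det G_i|\le t)\le Ct^s$. By a union bound and Cramer's rule, with probability at least $1-\delta/2$,

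$$
\|(G_i^\top)^{-1}\|\le(M/\delta)^C\qquad\text{for all }i\in\mathcal M .
$$

If $i\in c$ is not driven, then block $i$ of $\Gamma_{i,k}$ is exactly $A_{ii}^k\beta_i$. By (P2), its other non-zero blocks belong to driven members. From (P1) and (A.9),

$$
|G_i^\top v_i|\le1+\Lambda_1(M/\delta)^C ,
$$

which bounds $v_i$ as well.

By homogeneity, with probability at least $1-\delta$, we have $|v|\le(M/\delta)^C|\Gamma_c(\nu)^\top v|$ for all $c$ and all $v$. Passing to Euclidean norms costs a factor of at most $\sqrt{\bar nM}$. Since $M/\delta\ge2$, this proves Theorem 5.1.

On this event, the pseudoinverse of $\Gamma_c(2\bar n)$ is a right inverse with norm at most

$$
\sqrt{n_c}\,\big/\,\sigma_{\min}\big(\Gamma_c(2\bar n)\big)\le(M/\delta)^C .
$$

Lemma 3.2 and Theorem 3.1 now give Corollary 5.1.1. ∎

### A.7. Proof of Theorem 5.2

Assumption 1 holds with $\bar n=2$, $d=3$, $\bar a=2$ and $r=1$. For every permitted perturbation,

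$$
\|A_{ii}\|\le0.527,\qquad\mathbb W_i\subseteq0.102\,\mathbb B,
$$

$$
\det[B_i,\ A_{ii}B_i]=\det[B_i,\ (A_{ii}-\tfrac12I)B_i]\ge0.02 .
$$

By Lemma 3.2, the singleton steering gains are uniformly bounded. Since $0.102/0.473<\frac14$, Lemma 3.4 gives Assumption 2 and the strong feasibility claimed in (i).

Let $\psi_i$ be orthogonal to $B_i$ with second entry one. Its first entry has modulus at most $1/999$. If $j$ and $j'$ are the left and right children of $i$, then the rows

$$
\psi_i^\top(A_{ii}-\tfrac12I),\qquad\psi_j^\top A_{ji},\qquad\psi_{j'}^\top A_{j'i}
$$

differ by at most $0.002$ in each entry from $(\frac1{40},0)$, $(\frac1{10},0)$ and $(0,\frac1{10})$, respectively. The first estimate also holds at the leaves. Consequently, for all scalars $y_j$ and $y_{j'}$,

$$
\|\psi_i^\top(A_{ii}-\tfrac12I)\|_1\le0.029,
$$

$$
\|y_j\psi_j^\top A_{ji}+y_{j'}\psi_{j'}^\top A_{j'i}\|_1\ge0.096\,(|y_j|+|y_{j'}|),
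$$

where $\|\cdot\|_1$ is the sum of the moduli of the entries. In particular, the two rows belonging to the children form a basis.

Set $y_i=1$ at the root. Descending the tree, define the children's coefficients by

$$
y_i\psi_i^\top(A_{ii}-\tfrac12I)+y_j\psi_j^\top A_{ji}+y_{j'}\psi_{j'}^\top A_{j'i}=0 . \tag{A.10}
$$

Then $|y_j|+|y_{j'}|\le\frac12|y_i|$, so the moduli of the leaf coefficients sum to at most $2^{-D}$.

Let $\varphi(x)=\sum_iy_i\psi_i^\top x_i$. In $\varphi(Ax+Bu)-\frac12\varphi(x)$, the inputs cancel because $\psi_i^\top B_i=0$. The states of all non-leaves cancel by (A.10). Therefore

$$
|\varphi(Ax+Bu)-\tfrac12\varphi(x)|\le0.029\cdot2^{-D}\qquad\text{for }|x|\le1 .
$$

Since $\varphi(x^\circ)=\frac14$, Lemma 3.3 gives $2^T>4\cdot2^D>M$. This proves the rest of (i), and (ii).

For (iii), apply the same construction to the left subtree $c$, which has depth $D-1$. The root state $(1,0)$ produces a disturbance $w\in\mathbb W_c$ with $\varphi(w)\ge0.098$. By Lemma 3.3, a successful design of length $h$ satisfies

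$$
2^h\ge\frac{0.049}{0.029}\,2^{D-1}>2^{D-1}.
$$

Hence $h\ge D>\log_2M-1$. ∎
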